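# Interactive Anomaly Detection in Dynamic Communication Networks: A Corrected Regret Bound With a Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*— The HADDN framework of Meng *et al.* asks experts to label $K$ network flows in each of $T$ periods. It models abnormality with $C$ clusters and $d$ features. Its main theorem asserts regret $\tilde O(\sqrt{CTK}+\sqrt{dTK})$ for the policy UCB_HADDN. We show that this theorem is false, so it has no proof at full strength. The policy has linear regret on an instance with $C=d=1$. Moreover, for $C(d-1)\ge 8$ and long horizons, every policy has regret $\Omega(\sqrt{CdTK})$ on some instance. We then give a short, self-contained proof of a corrected theorem. Suppose that flows and features are fixed in advance, labels are independent and sub-Gaussian, and features and parameters are bounded. Then a layered policy with a single selection rule has regret $\tilde O(\sqrt{CdTK})$ with high probability, even though each queried flow leaves the pool. For bounded $C$, this policy achieves the published bound with one logarithm fewer under the square root.**

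***Index Terms*— Anomaly detection, interactive learning, linear contextual bandits, regret bounds, sampling without replacement.**

## I. INTRODUCTION

Experts can inspect only a small part of the traffic in a network, so a detector has to choose which flows to show them. Meng *et al.* [1] treat this choice as a bandit problem. Their main theorem [1, Thm. 2] states that, with probability at least $1-\delta$, the regret of UCB_HADDN over $n=TK$ queries is

$$
O\Big(\sqrt{Cn\ln(1/\delta)}+\sqrt{nd\ln^3(Cn\ln n/\delta)}+\sqrt{nd\ln^3(Nn\ln n/\delta)}\Big).\tag{1}
$$

Here we read the printed $\ln\delta$ as $\ln(1/\delta)$, and the undefined $N$ as the maximum number of flows in a period.

The argument in [1] delegates its main step to a theorem of Chu *et al.* [2]. A complete proof along these lines meets three obstacles. *First*, that theorem concerns a different policy, SupLinUCB, which splits its data into levels to make labels independent of the regression design. *Second*, the model has $C(d+2)$ parameters, whereas (1) scales as if it had $C+d$. *Third*, a queried flow is removed. The available flows then depend on earlier labels, which the independence argument for SupLinUCB does not allow.

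The first two obstacles reflect errors in the statement. We therefore cannot prove it as published, and we prove a corrected version with a different policy. The third obstacle has a simple remedy: each level keeps the flows that deeper levels have removed, and compares candidates with an order statistic in place of the maximum. Our contributions are as follows:

- We give an instance on which UCB_HADDN has linear regret, and a variant on which its confidence bound [1, Thm. 1] fails (Theorem 1).
- We show that no policy satisfies (1) with a constant independent of $C$ and $d$ (Theorem 2).
- For fixed flows and features, independent sub-Gaussian labels and unit-scale norms, we prove regret $O(\sqrt{Cdn\ln(2n)\ln(2nN/\delta)})$ for a layered policy (Theorem 3). The proof consists of three short lemmas and cites no bandit result.

We do not examine the Thompson sampling bound or the experiments of [1].

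## II. RELATED WORK

### A. Bandits for Interactive Anomaly Detection

Ding *et al.* [3] use contextual bandits to choose which instances of an attributed network an expert should label. HADDN combines cluster-specific and shared parameters, in the manner of the hybrid model of Li *et al.* [4]. Rewriting a hybrid model as a single linear model is standard; see Das and Sinha [5], whose regret bounds assume stochastic, diverse features.

### B. Linear Bandits With Finitely Many Arms

The closest work is that of Auer [6] and Chu *et al.* [2]. In dimension $p$, with action sets fixed in advance, their layered policies have regret $\tilde O(\sqrt{pn})$. Li *et al.* [7] sharpen the logarithmic factors by bounding the size of each level separately. The levels and the independence argument below are due to Auer, and our summation over levels is close to that of [7]. The determinant argument is standard [8], and our lower bound adapts the classical one for multi-armed bandits [9].

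SupLinUCB is the simplest valid route to this rate that we know. It distinguishes exploitation, elimination and exploration at each level, and it carries a set of surviving arms from level to level. Our policy has one case, no elimination step and no terminal level. Its threshold also accommodates removal, and we have not found this threshold in earlier work.

Arms with limited reuse are studied by Korkut and Li [10]. For arbitrary adaptive action sets, the standard bound is $\tilde O(p\sqrt n)$ [8]. Jin [11] shows that $\Omega(p^{3/4}\sqrt n)$ is unavoidable there when each set has $p$ actions and $n\ge p^2$. Thus the rate $\tilde O(\sqrt{pn})$ requires some restriction on adaptivity.

## III. PROBLEM STATEMENT

Table I lists the main notation.

**TABLE I. MAIN NOTATION**

| Notation | Meaning |
|---|---|
| $T,\ K,\ n=TK$ | periods, rounds per period, total rounds |
| $\mathcal D_t$ | all flows of period $t$, with $K\le\lvert\mathcal D_t\rvert\le N$ |
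| $c(a)\in\{1,\dots,C\}$ | cluster of flow $a$ |
| $\mathbf x_a\in\mathbb R^d,\ \mathbf z_a\in\mathbb R^C$ | feature vector and structural vector |
| $r_a,\ \tilde r_a$ | expected reward and observed label |

The pools $\mathcal D_t$ are disjoint, and each is revealed at the start of its period. As in [1, Eq. (7)],

$$
r_a=\mathbf x_a^{\top}\boldsymbol\theta_{c(a)}+\mathbf z_a^{\top}\boldsymbol\rho+b_{c(a)}.\tag{2}
$$

Put $p=C(d+2)$ and $\boldsymbol\omega=(\boldsymbol\theta_1,b_1,\dots,\boldsymbol\theta_C,b_C,\boldsymbol\rho)\in\mathbb R^p$. Let $\boldsymbol\phi_a\in\mathbb R^p$ contain $(\mathbf x_a,1)$ in block $c(a)$, $\mathbf z_a$ in the last block, and zeros elsewhere. Then $r_a=\boldsymbol\phi_a^\top\boldsymbol\omega$ and $\|\boldsymbol\phi_a\|\ge1$.

We make the following assumptions.

- **(A1)** Pools, clusters and vectors are fixed before the interaction. In particular, the structural vectors of unqueried flows may depend on the traffic but not on the queries.
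- **(A2)** The noises $\eta_a=\tilde r_a-r_a$ are independent, and $\mathbb E e^{\mu\eta_a}\le e^{\mu^2R^2/2}$ for all real $\mu$, with $R$ known. Binary labels allow $R=1/2$.
- **(A3)** $|r_a|\le1$, $\|\boldsymbol\phi_a\|\le L$ and $\|\boldsymbol\omega\|\le W$, with $W\ge1$ known.

An instance is *unit-scale* if, in addition, $R\le 1$ and all of $\|\mathbf x_a\|,\|\mathbf z_a\|,\|\boldsymbol\theta_c\|,\|\boldsymbol\rho\|,|b_c|$ are at most 1. We may then take $L^2=3$ and $W^2=2C+1$.

The problem is as follows.

*In round $k$ of period $t$, query a flow $a_{t,k}\in\mathcal D_t$ that has not been queried before, and observe its label. Minimize*

$$
\mathrm{Reg}=\sum_{t=1}^T\sum_{k=1}^K\big(r_{a^*_{t,k}}-r_{a_{t,k}}\big),
$$

*where $a^*_{t,k}$ is a best flow of $\mathcal D_t$ that is still unqueried at the start of the round.*

This is at least the regret against the $K$ best flows of each pool. The two notions agree in our regret lower bounds, because every pool there contains $K$ optimal flows.

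## IV. ANALYSIS OF THE PUBLISHED BOUND

All instances in this section are unit-scale and have independent binary labels. No two flows share an endpoint, so $\mathbf z_a=\mathbf 0$ whenever $a$ is a candidate.

### A. The Policy UCB_HADDN

The exploration bonus in [1] has two readings. In line 10 of its Algorithm 2, the bonus is the same for all candidates. Its Eq. (13) can instead be evaluated at each candidate. We cover both.

Take $T=C=d=1$, $b=1$, $\theta=-1$ and $\rho=0$. A *good* flow has $x=1/2$ and mean $1/2$. A *bad* flow has $x=1$ and mean $0$.

***Theorem 1:*** *Let $K$ be even. Under either reading and any tie-breaking rule, the following hold.*

*(a) If the pool has $K$ flows of each kind, then UCB_HADDN has $\mathrm{Reg}\ge K/4$ with probability at least $1-2^{-K/2}$.*

*(b) If the pool has $K/2$ flows of each kind and $\delta$ is fixed, then the bound of [1, Thm. 1] fails in round $K$ with probability tending to 1 as $K\to\infty$.*

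*Proof:* Since $z=0$, the updates in [1] keep $\hat\rho=0$ and give

$$
\hat\theta=\frac{\sum_s x_s\tilde r_s}{1+\sum_s x_s^2}\ge0,\qquad \hat r(x)=\bar r+\hat\theta\,(x-\bar x).\tag{3}
$$

The sums, and the averages $\bar r$ and $\bar x$, run over earlier queries. The estimated slope is thus never negative, although the true slope is $-1$.

(a) Both kinds of flow are always available. If $G$ good flows are queried, then $\mathrm{Reg}=(K-G)/2$, so it suffices to show $G\le K/2$.

Under the first reading, a single label 1 makes $\hat\theta>0$ permanently, and only bad flows are queried afterwards. Hence $G>K/2$ requires the first $K/2$ good queries to return 0. This has probability at most $2^{-K/2}$.

Under the second reading, the index of a candidate is $\hat\theta x+\kappa|x-\bar x|$ plus a common term, where $\kappa>0$ is also common to all candidates. Whenever good queries outnumber bad ones, $\bar x<3/4$, so a bad flow has the strictly larger index. Good queries therefore never lead by more than one. As $K$ is even, $G\le K/2$.

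(b) Every flow is queried. In round $K$ we have $\bar x\to3/4$, and $\bar r\to1/4$ in probability. By (3), $\hat r(1)\ge\bar r$ and $\hat r(1/2)\le\bar r$. Whichever flow comes last, its estimation error is at least $1/4-o(1)$ in probability.

The asserted radius is $\alpha_K+\beta_K+\gamma_K$, as defined in [1, Lemmas 1–3]. Here $\alpha_K=O(K^{-1/2})$ and $\gamma_K=0$. The centered sum of squares of the earlier features is $K/16-O(1)$, so $\beta_K=O(\sqrt{\ln K/K})$. The radius therefore tends to 0. □

On the instance in (a), expression (1) is $O(\sqrt{K\ln^3K})$ for fixed $\delta$. Hence [1, Thm. 2] is false even if its constant may depend on $C$ and $d$.

### B. Arbitrary Policies

Changing the policy does not rescue (1) for general $C$.

***Theorem 2:*** *Let $M=C(d-1)\ge8$ and $n\ge C^2M$. For every policy, there is a unit-scale instance with $N=KM$ on which $\mathrm{Reg}\ge\sqrt{Mn}/16$ with probability greater than $1/2$.*

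*Proof:* Each pool contains $K$ flows of each type $(c,i)$, where $1\le c\le C$ and $1\le i<d$. This type belongs to cluster $c$ and has features

$$
\mathbf x=\frac{c}{2C}\mathbf e_d+\frac1{8C}\mathbf e_i,
$$

so the clusters are well separated in feature space. Set $b_c=1/2$ for all $c$, $\boldsymbol\rho=\mathbf 0$, and $\Delta=\frac18\sqrt{M/n}\le\frac1{8C}$.

Let $P_0$ be the law of the history when every $\boldsymbol\theta_c$ is zero. For $u=(c,i)$, let $P_u$ be its law when $\boldsymbol\theta_c$ is changed to $8C\Delta\,\mathbf e_i$. This change raises the mean of type $u$ to $1/2+\Delta$ and leaves all other means at $1/2$.

Let $n_u$ count the queries of type $u$, and choose $u$ with $\mathbb E_0n_u\le n/M$. Markov's inequality gives $P_0(n_u>n/2)\le1/4$. By the chain rule for relative entropy,

$$
\mathrm{KL}(P_0\|P_u)=-\tfrac12\ln(1-4\Delta^2)\,\mathbb E_0n_u\le\frac{4\Delta^2n}{M}=\frac1{16}.
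$$

Pinsker's inequality bounds the total variation distance by $\sqrt{\mathrm{KL}/2}<1/4$. Thus $P_u(n_u\le n/2)>1/2$. A flow of type $u$ is always available, so under $P_u$ we have $\mathrm{Reg}=\Delta(n-n_u)$. On the event $n_u\le n/2$, this is at least $\sqrt{Mn}/16$. □

For $d=C+1$, $n=C^4$ and $\delta=1/4$, the lower bound is $C^3/16$, whereas (1) is $O(C^{5/2}\ln^{3/2}C)$.

## V. PROPOSED LAYERED POLICY

### A. Parameter Update

Every query is assigned to a level $\ell\ge1$, which has accuracy $\epsilon_\ell=2^{-\ell}$. Let $\mathcal S_\ell$ be the set of flows queried at level $\ell$ so far, over all periods. With $\xi=1+R\sqrt{2\ln(2n^2N/\delta)}$, define

$$
\mathbf V_\ell=W^{-2}\mathbf I+\sum_{s\in\mathcal S_\ell}\boldsymbol\phi_s\boldsymbol\phi_s^\top,\qquad
\hat r_\ell(a)=\boldsymbol\phi_a^\top\mathbf V_\ell^{-1}\sum_{s\in\mathcal S_\ell}\boldsymbol\phi_s\tilde r_s,\qquad
\sigma_\ell(a)=\xi\sqrt{\boldsymbol\phi_a^\top\mathbf V_\ell^{-1}\boldsymbol\phi_a}.
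$$

Also set $\hat r_0\equiv0$ and $\epsilon_0=1$. The *depth* of a flow is the first level that cannot yet estimate it accurately:

$$
h(a)=\min\{\ell\ge1:\sigma_\ell(a)>\epsilon_\ell\}.
$$

Depths never decrease, because each $\mathbf V_\ell$ only grows. An empty level has $\sigma_\ell(a)\ge1$, and one of the levels $1,\dots,n$ is empty at the start of every round. Hence $h(a)\le n$.

### B. Selection Policy

**Algorithm 1: Round $k$ of period $t$**

For $\ell=1,2,\dots$:

1. Let $\mathcal Q_\ell=\mathcal D_t\cap(\mathcal S_1\cup\dots\cup\mathcal S_\ell)$ and $\mathcal A_\ell=\{a\in\mathcal D_t\setminus\mathcal Q_\ell: h(a)\ge\ell\}$.
2. Let $j_\ell=k-|\mathcal Q_\ell|$. Let $\tau_\ell$ be the $j_\ell$-th largest value of $\hat r_{\ell-1}$ on $\mathcal A_\ell$, counted with multiplicity.
3. If some $a\in\mathcal A_\ell$ has $h(a)=\ell$ and $\hat r_{\ell-1}(a)\ge\tau_\ell-2\epsilon_{\ell-1}$, query the first such flow in a fixed order, add it to $\mathcal S_\ell$, and end the round.

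We check that this rule always selects an unqueried flow. Let $\mathcal G_\ell$ consist of the flows of $\mathcal D_t$ already queried at levels greater than $\ell$. Exactly $k-1$ flows of $\mathcal D_t$ have been queried, so

$$
|\mathcal G_\ell|=j_\ell-1.\tag{4}
$$

These flows have depth greater than $\ell$. They therefore lie in $\mathcal A_\ell$ but cannot be selected in step 3. Every other member of $\mathcal A_\ell$ is unqueried.

Suppose that $\mathcal A_\ell$ contains an unqueried flow, as $\mathcal A_1$ does. By (4), $\tau_\ell$ exists, and the top $j_\ell$ flows include an unqueried one:

$$
\text{some unqueried }u_\ell\in\mathcal A_\ell\text{ has }\hat r_{\ell-1}(u_\ell)\ge\tau_\ell.\tag{5}
$$

Either the round ends at level $\ell$, or $h(u_\ell)>\ell$ and $u_\ell\in\mathcal A_{\ell+1}$. Since depths are at most $n$, the round ends by level $n$.

### C. Regret Analysis

Assume (A1)–(A3), and let $\delta\in(0,1)$. The three lemmas bound the estimation error, the cost of one query, and the number of queries at each level.

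***Lemma 1:*** *With probability at least $1-\delta$, we have $|\hat r_\ell(a)-r_a|\le\sigma_\ell(a)$ at the start of every round, for every $1\le\ell\le n$ and every flow $a$ of the current period, queried or not.*

*Proof:* Draw independent copies $\eta_{a,1},\dots,\eta_{a,n}$ of each noise in advance, and reveal $r_a+\eta_{a,i}$ if $a$ is queried at level $i$. No flow is queried twice, so this does not change the law of the interaction.

Fix $\ell$, and condition on all $\eta_{a,i}$ with $i<\ell$. The first $\ell$ passes of the loop read only $\mathcal D_t$, $k$, the sets $\mathcal S_1,\dots,\mathcal S_\ell$, and the labels from levels below $\ell$. Indeed, for $i\le\ell$, the conditions $h(a)\ge i$ and $h(a)=i$ depend only on those sets. A round that continues beyond level $\ell$ changes none of the sets. By induction on rounds, $\mathcal S_1,\dots,\mathcal S_\ell$ are therefore deterministic at every round under this conditioning.

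Now fix a round and a flow $a$, and put $\mathbf v=\mathbf V_\ell^{-1}\boldsymbol\phi_a$. Then

$$
\hat r_\ell(a)-r_a=\sum_{s\in\mathcal S_\ell}(\mathbf v^\top\boldsymbol\phi_s)\,\eta_{s,\ell}-W^{-2}\mathbf v^\top\boldsymbol\omega,
$$

$$
q^2:=\boldsymbol\phi_a^\top\mathbf V_\ell^{-1}\boldsymbol\phi_a=\sum_{s\in\mathcal S_\ell}(\mathbf v^\top\boldsymbol\phi_s)^2+W^{-2}\|\mathbf v\|^2.
$$

The bias term has absolute value at most $\|\mathbf v\|/W\le q$. The noise sum has fixed coefficients and independent terms, so it is $Rq$-sub-Gaussian. By the Chernoff bound, its absolute value exceeds $(\xi-1)q$ with probability at most $\delta/(n^2N)$. A union bound over $n$ rounds, $n$ levels and $N$ flows finishes the proof. □

***Lemma 2:*** *On the event of Lemma 1, a round that ends at level $\ell$ has regret at most $16\epsilon_\ell$.*

*Proof:* We use induction on the rounds of a period. Let $a^*$ be a best unqueried flow. By the definition of depth, or by $|r_a|\le1$ when $i=1$,

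$$
|\hat r_{i-1}(a)-r_a|\le\epsilon_{i-1}\qquad\text{for all }a\in\mathcal A_i.\tag{6}
$$

We first show that $a^*\in\mathcal A_\ell$. Clearly $a^*\in\mathcal A_1$. If $a^*\in\mathcal A_i$ with $i<\ell$, then (5) and (6) give

$$
\hat r_{i-1}(a^*)\ge r_{a^*}-\epsilon_{i-1}\ge r_{u_i}-\epsilon_{i-1}\ge\tau_i-2\epsilon_{i-1}.
$$

The round did not end at level $i$, so $h(a^*)>i$ and $a^*\in\mathcal A_{i+1}$.

Write $\epsilon=\epsilon_{\ell-1}$. Each $g\in\mathcal G_\ell$ was queried at a level greater than $\ell$ while $a^*$ was available. The induction hypothesis gives $r_g\ge r_{a^*}-16\epsilon_{\ell+1}=r_{a^*}-4\epsilon$.

By (4) and (6), the set $\mathcal G_\ell\cup\{a^*\}$ consists of $j_\ell$ members of $\mathcal A_\ell$ whose estimates $\hat r_{\ell-1}$ are at least $r_{a^*}-5\epsilon$. Hence $\tau_\ell\ge r_{a^*}-5\epsilon$, and the selected flow $a$ satisfies

$$
r_a\ge\hat r_{\ell-1}(a)-\epsilon\ge\tau_\ell-3\epsilon\ge r_{a^*}-8\epsilon=r_{a^*}-16\epsilon_\ell.\qquad\square
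$$

***Lemma 3:*** *Let $B=2\xi^2p\ln(1+nL^2W^2/p)$. Then $|\mathcal S_\ell|\le4^\ell B$ for every $\ell$.*

*Proof:* A flow $a$ enters $\mathcal S_\ell$ only if $\sigma_\ell(a)>\epsilon_\ell$. Its entry multiplies $\det(W^2\mathbf V_\ell)$ by

$$
1+\boldsymbol\phi_a^\top\mathbf V_\ell^{-1}\boldsymbol\phi_a>1+4^{-\ell}\xi^{-2}\ge\exp\big(4^{-\ell}\xi^{-2}/2\big).
$$

This determinant starts at 1. The trace of $W^2\mathbf V_\ell$ is at most $p+nL^2W^2$, so the arithmetic–geometric mean inequality bounds the determinant by $(1+nL^2W^2/p)^p$. Taking logarithms gives the claim. □

***Theorem 3:*** *Under (A1)–(A3), with probability at least $1-\delta$, Algorithm 1 satisfies*

$$
\mathrm{Reg}\le64\Big(1+R\sqrt{2\ln(2n^2N/\delta)}\Big)\sqrt{pn\ln(1+nL^2W^2/p)},
$$

*where $p=C(d+2)$ and $n=TK$. On unit-scale instances, run with $W^2=2C+1$, it satisfies*

$$
\mathrm{Reg}=O\Big(\sqrt{Cdn\,\ln(2n)\,\ln(2nN/\delta)}\Big)\tag{7}
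$$

*with an absolute constant.*

*Proof:* Work on the event of Lemma 1, and put $\epsilon=\sqrt{2B/n}$. By Lemma 2, the rounds ending at levels with $\epsilon_\ell\le\epsilon$ cost at most $16n\epsilon$ in total. By Lemmas 2 and 3, the other rounds cost at most

$$
\sum_{\ell\ge1:\,2^\ell<1/\epsilon}16\cdot2^{-\ell}\cdot4^\ell B\le32B/\epsilon.
$$

The sum of the two bounds is $32\sqrt{2Bn}$, which is the first claim. On unit-scale instances, $L^2W^2/p\le3$ and $p\le3Cd$, which gives (7). □

For $n\ge3$ and $C=O(\ln(nN/\delta))$, the bound (7) is within a constant factor of the last term of (1), or smaller. Algorithm 1 thus achieves the published bound in this range. For bounded $C$, it has two logarithms under the square root where (1) has three. In the range of Theorem 2, (7) is optimal up to logarithmic factors.

## VI. CONCLUSION

The regret theorem of [1] fails for UCB_HADDN, and no policy attains its dependence on $C$ and $d$. For fixed flows and features, independent sub-Gaussian labels and bounded norms, a layered policy has regret $\tilde O(\sqrt{CdTK})$. Its short analysis handles the removal of queried flows through an order-statistic threshold.

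Two questions remain. First, our proof does not cover clusters or structural vectors that are recomputed from the queries. Second, the policy has not been tested on traffic data, where splitting a small label budget among levels may be costly.
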